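\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Bias Reduction by Kernel Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract }
Dentcheva and Lin showed that, for objectives convex in the data, kernel smoothing with a small bandwidth gives an estimator of the optimal value whose bias is no larger than that of the sample average approximation and whose error is only slightly larger. We derive all parts of their theorem from the fact that a convex function lies between its tangent and its chord. The proof uses no modulus of continuity, no second moment of the kernel, and no auxiliary results. It halves the constant in the three error bounds, and the new constant is optimal. We also show that these bounds need a hypothesis which the original proof uses but the original statement omits.

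\textbf{Keywords }
Sample average approximation, kernel smoothing, bias, convexity, stochastic programming.

\section{Introduction}

We consider the stochastic optimization problem
\begin{equation}\label{p:true}
\theta=\min_{u\in U}\Eb[F(u,X)],
\end{equation}
where $U\subset\Rb^n$, $X$ is a random vector in $\Rb^m$, and $F$ is real-valued with $F(u,X)$ integrable for each $u\in U$. Given independent copies $X_1,\dots,X_N$ of $X$, the sample average approximation (SAA) estimates $\theta$ by
\begin{equation}\label{p:saa}
\theta_0=\inf_{u\in U}\frac1N\sum_{i=1}^N F(u,X_i).
\end{equation}
This estimator is optimistic, that is, $\Eb[\theta_0]\le\theta$; see \cite{MMW,NPR}.

Dentcheva and Lin \cite{DL} proposed to offset the bias by smoothing the observations with a kernel. Their main result, \cite[Theorem 7]{DL}, compares the bias, the mean absolute deviation, the standard deviation, and the mean-square error of the two estimators when $F$ is convex in the data. The approach is extended to composite functionals in \cite{DLP}, and central limit theorems are given in \cite{CDLS}. An earlier numerical comparison of kernel smoothing with SAA is contained in \cite{AN}. Bias and variance comparisons for a convex combination of the SAA objective and a distributionally robust one appear in \cite{TS}. Two-sided bounds between a convex Lipschitz function and its convolution are standard when the smoothing acts on the decision variable; see \cite{DBW,NS}.

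Our goal is to simplify the proof of \cite[Theorem 7]{DL}. The original proof, which is the simplest known to us, first bounds the bias from above in a separate theorem and corollary, by integrating a modulus of continuity term by term. It then obtains a lower bound from Jensen's inequality, repeats the modulus computation at an SAA solution, and treats the three error measures in turn. We observe that convexity supplies the upper bound as well as the lower one: the effect of smoothing with bandwidth $h\le1$ is at most $h$ times the effect with bandwidth one. This yields a single inequality, \eqref{sandwich} below, from which all assertions follow. The lower bound, and the idea of passing from a pathwise comparison to moments by the triangle inequality, are taken from \cite{DL}. The variance bound for a bounded random variable that appears in the proof is Popoviciu's \cite{P}.

Section~\ref{s:estimators} defines the estimators and recalls the statement of \cite{DL}. Section~\ref{s:bias} contains the proof, followed by two examples about the hypotheses and the constant; the proof does not depend on them. Applications are given in section~\ref{s:applications}.

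\section{Kernel estimators}\label{s:estimators}

Throughout, $K$ is a probability density on $\Rb^m$ satisfying
\begin{itemize}
\item[(k)] $\int\|z\|K(z)\,dz<\infty$ and $\int zK(z)\,dz=0$.
\end{itemize}
The sample size $N$ is fixed. For a bandwidth $h\ge0$, we set
\begin{equation}\label{p:kernel}
f_h(u)=\frac1N\sum_{i=1}^N\int F(u,X_i+hz)K(z)\,dz,
\qquad \theta_h=\inf_{u\in U}f_h(u).
\end{equation}
For $h=0$ this is \eqref{p:saa}. In \cite{DL}, $\theta_0$ and $\theta_{h}$ are denoted $\theta_{SAA}^{(N)}$ and $\theta_K^{(N)}$. As there, we fix a solution $\hat u$ of \eqref{p:true}, take the optimal values to be measurable, and assume that the bias of SAA is a strictly negative number:
\[
b=\theta-\Eb[\theta_0]\in(0,\infty).
\]
For a random variable $Y$, we write $\|Y\|_p=(\Eb|Y|^p)^{1/p}$, allowing the value $+\infty$. We are interested in the relations
\begin{align}
|\Eb[\theta_h]-\theta|&\le|\Eb[\theta_0]-\theta|,\label{bias}\\
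\|\theta_h-\Eb[\theta_h]\|_1&\le\|\theta_0-\Eb[\theta_0]\|_1+\varepsilon,\label{mad}\\
\|\theta_h-\Eb[\theta_h]\|_2&\le\|\theta_0-\Eb[\theta_0]\|_2+\varepsilon,\label{sd}\\
\|\theta_h-\theta\|_2&\le\|\theta_0-\theta\|_2+\varepsilon.\label{rmse}
\end{align}

In \cite{DL}, the kernel also has a finite second moment, and a function $w(t)=\sum_{j=1}^\ell L_jt^{\alpha_j}$ with $L_j>0$ and $\alpha_j\in(0,2]$ is given. The associated condition on a decision $u$ is
\begin{itemize}
\item[(w)] $|F(u,x+z)-F(u,x)|\le w(\|z\|)$ for all $x,z\in\Rb^m$,
\end{itemize}
and the associated constants are
\begin{equation}\label{constants}
L=\int w(\|z\|)K(z)\,dz,\qquad \alpha=\min_{1\le j\le \ell}\alpha_j.
\end{equation}
For $F$ convex in the data, \cite[Theorem 7]{DL} asserts that $\theta_h\ge\theta_0$ and that, under (w), relations \eqref{bias}--\eqref{rmse} hold with $\varepsilon=Lh^\alpha$ for all small $h$.

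It matters at which decisions (w) is imposed. The statement in \cite{DL} mentions only $\hat u$, but the proof of \eqref{mad}--\eqref{rmse} applies (w) at a solution of the SAA problem, in display (20) of that paper. We prove \eqref{bias} under the stated hypothesis, and \eqref{mad}--\eqref{rmse} under the hypothesis used there. Proposition~\ref{p:counter} shows that \eqref{mad}--\eqref{rmse} are false if (w) is assumed only at $\hat u$.

\section{Bias and error relations}\label{s:bias}

In place of a modulus of continuity, we need only a bound on the effect of smoothing with bandwidth one. For any number $L\ge0$, let
\[
U_L=\Big\{u\in U:\ \int F(u,x+z)K(z)\,dz\le F(u,x)+L\ \text{ for all }x\in\Rb^m\Big\}.
\]

\begin{theorem}\label{t:main}
Assume (k), and let $F(u,\cdot)$ be convex for every $u\in U$. Then $\theta_h\ge\theta_0$ for every sample and every $h>0$. Moreover, the following holds for $L\ge0$ and $h\in(0,1]$.
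\begin{itemize}
\item[(i)] If $\hat u\in U_L$ and $Lh\le b$, then \eqref{bias} holds.
\item[(ii)] Suppose that $U_L=U$, or that $U_L$ almost surely contains a solution of \eqref{p:saa}. If $Lh\le2b$, then \eqref{bias}--\eqref{rmse} hold with $\varepsilon=Lh/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $s$ be a subgradient of $F(u,\cdot)$ at $x$. By convexity,
\[
h\langle s,z\rangle\le F(u,x+hz)-F(u,x)\le h\big(F(u,x+z)-F(u,x)\big),
\]
where only the second inequality needs $h\le1$. Integrating against $K$ and averaging over $x=X_1,\dots,X_N$, we get $f_0\le f_h$ on $U$ and $f_h\le f_0+Lh$ on $U_L$. Hence $\theta_0\le\theta_h$ for all $h>0$, and for $h\le1$,
\begin{equation}\label{sandwich}
\theta_0\le\theta_h\le f_0(u)+Lh\qquad\text{for all }u\in U_L.
\end{equation}

(i) Put $u=\hat u$ in \eqref{sandwich} and take expectations. Since $\Eb[f_0(\hat u)]=\theta$, we obtain $-b\le\Eb[\theta_h]-\theta\le Lh\le b$.

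(ii) Taking the infimum over $u\in U_L$ in \eqref{sandwich} shows that $D=\theta_h-\theta_0$ lies in $[0,2\varepsilon]$ almost surely. Thus $\Eb[\theta_h]-\theta=\Eb[D]-b\in[-b,b]$, which is \eqref{bias}. As the mean is the best constant approximation in mean square,
\[
\|D-\Eb[D]\|_1\le\|D-\Eb[D]\|_2\le\|D-\varepsilon\|_2\le\varepsilon,
\]
and the triangle inequality gives \eqref{mad} and \eqref{sd}. Finally, the mean-square error is the squared bias plus the variance. With $\sigma=\|\theta_0-\Eb[\theta_0]\|_2$, relations \eqref{bias} and \eqref{sd} therefore give
\[
\|\theta_h-\theta\|_2\le\sqrt{b^2+(\sigma+\varepsilon)^2}\le\sqrt{b^2+\sigma^2}+\varepsilon=\|\theta_0-\theta\|_2+\varepsilon.\qedhere
\]
\end{proof}

The theorem of Dentcheva and Lin, with its original constants, is a special case.

\begin{corollary}[{\cite[Theorem 7]{DL}}]\label{c:DL}
In the setting of Theorem~\ref{t:main}, let $K$ have a finite second moment, define $L$ and $\alpha$ by \eqref{constants}, and let $0<h\le h^*=\min\{1,b/L\}$. If (w) holds at $\hat u$, then \eqref{bias} holds. If (w) holds at every $u\in U$, or almost surely at some solution of \eqref{p:saa}, then \eqref{bias}--\eqref{rmse} hold with $\varepsilon=Lh^\alpha/2$, and hence with $\varepsilon=Lh^\alpha$.
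\end{corollary}

\begin{proof}
Every $u$ satisfying (w) belongs to $U_L$, so Theorem~\ref{t:main} applies. If $\alpha\le1$, then $Lh\le Lh^\alpha$. If $\alpha>1$, then (w) forces $F(u,\cdot)$ to have zero derivative everywhere, so it is constant and the theorem applies with $0$ in place of $L$.
\end{proof}

The particular form of $w$ plays no role in Theorem~\ref{t:main}. If the functions $F(u,\cdot)$ share any $K$-integrable modulus of continuity, which is the assumption (c1k) made for consistency in \cite{DL}, then $U_L=U$ with $L$ as in \eqref{constants}.

\subsection{The hypothesis and the constant in the error bounds}

We first show that regularity at $\hat u$ alone gives none of the three error bounds, even if the constants may be chosen freely.

\begin{proposition}\label{p:counter}
Let $N\ge1$, and let $K$ be the uniform density on $[-1,1]$. There is a problem \eqref{p:true}, convex in the data, with $b>0$ and a unique solution $\hat u$ satisfying (w) for $w(t)=t$, which has the following property. For any $L,\alpha>0$, each of \eqref{mad}--\eqref{rmse} with $\varepsilon=Lh^\alpha$ fails along a sequence of bandwidths tending to zero.
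\end{proposition}

\begin{proof}
Let $P(X=k)=2^{-k}$ for $k=1,2,\dots$, let $U=\{0\}\cup\{4,5,\dots\}$, and set
\[
F(0,x)=x,\qquad F(k,x)=x-1+N\,k!\,|x-k|\quad(k\ge4).
\]
We have $\Eb[X]=2$ and $\Eb[F(k,X)]\ge1+N\,k!\,(k-2)>2$ for $k\ge4$. Hence $\hat u=0$ is the only solution and $\theta=2$.

Denote the sample mean by $\bar X$, so that $f_h(0)=\bar X$. For $k\ge4$, let $A_k$ be the event $X_1=\dots=X_N=k$, and let $A$ be the union of these disjoint events. Outside $A_k$ we have $f_h(k)\ge f_0(k)\ge\bar X$, while on $A_k$ we have $f_h(k)=\bar X-1+N\,k!\,h/2$. Consequently,
\[
\theta_0=\bar X-\one_A,\qquad
D=\theta_h-\theta_0=\sum_{k\ge4}\min\{1,N\,k!\,h/2\}\,\one_{A_k},
\]
and $b=P(A)>0$.

Put $V=\theta_0-\Eb[\theta_0]$, $W=\theta_0-\theta$, and $\delta=\Eb[D]$. Both $V$ and $W$ are square integrable and are at least $1$ on $A$, while $D\ge0$ vanishes outside $A$. The Cauchy--Schwarz inequality gives
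\begin{align*}
\|\theta_h-\Eb[\theta_h]\|_2&\ge\Eb[V(V+D-\delta)]/\|V\|_2\ge\|V\|_2+\delta/\|V\|_2,\\
\|\theta_h-\theta\|_2&\ge\Eb[W(W+D)]/\|W\|_2\ge\|W\|_2+\delta/\|W\|_2.
\end{align*}
The event $B=\{V>0\}$ contains $A$, and $P(B)<1$ because $\Eb[V]=0$. Since $\|Y\|_1=2\Eb[\max\{Y,0\}]$ for every centered $Y$,
\[
\|\theta_h-\Eb[\theta_h]\|_1\ge2\Eb[(V+D-\delta)\one_B]=\|V\|_1+2(1-P(B))\delta.
\]
Thus smoothing increases each of the three error measures by at least $c\delta$, where $c>0$ does not depend on $h$. For $h=h_k=2/(N\,k!)$ we have $\delta\ge P(A_k)=2^{-kN}$, and $2^{-kN}/h_k^\alpha\to\infty$ as $k\to\infty$ for every $\alpha>0$.
\end{proof}

Next, the factor $1/2$ in Theorem~\ref{t:main}(ii) cannot be lowered in any of \eqref{mad}--\eqref{rmse}. Keep the uniform kernel, and let $N=1$, $U=\{0,1\}$, and $X=\pm1$ with equal probabilities. For $a\ge1$, set
\[
F(0,x)=ax,\qquad F(1,x)=ax-1+2|x-1|.
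\]
Then $\theta=0$, and $U_L=U$ for $L=1$. For $h\in[0,1]$, the estimator $\theta_h$ equals $a-1+h$ if $X=1$ and $-a$ if $X=-1$; in particular, $b=1/2$. Its mean absolute deviation and its standard deviation both equal $a+(h-1)/2$, so \eqref{mad} and \eqref{sd} are equalities with $\varepsilon=h/2$. Also, $\|\theta_h-\theta\|_2=a+(h-1)/2+O(1/a)$, so the difference of the two sides of \eqref{rmse} tends to zero as $a\to\infty$.

\section{Applications}\label{s:applications}

\subsection{Least-squares regression}

Let $F(u,x)=\langle u,x\rangle^2$, and let $K$ have covariance matrix $\Sigma$. As computed in \cite[Section 4.1]{DL} for the normal kernel, expanding the square gives
\[
\int F(u,x+z)K(z)\,dz=F(u,x)+u^\top\Sigma u.
\]
Hence $U_L=U$ with $L=\sup_{u\in U}u^\top\Sigma u$ whenever $U$ is bounded. For the LASSO problem, where $u=(-1,\beta)$ and $\sum_j|\beta_j|\le t$, one may take $L=(1+t^2)\lambda_{\max}(\Sigma)$. A nonzero quadratic form has no global modulus of continuity, and the modulus used in \cite{DL} for this problem depends on the sample. Theorem~\ref{t:main} applies with a deterministic constant, also for unbounded data.

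\subsection{Lipschitz losses and Average Value-at-Risk}

If all functions $F(u,\cdot)$ are convex and Lipschitz continuous with a common constant $\Lambda$, then $U_L=U$ with $L=\Lambda\int\|z\|K(z)\,dz$. For example, the Average Value-at-Risk at level $\gamma\in(0,1)$ corresponds to $U=\Rb$ and $F(u,x)=u+\gamma^{-1}\max\{0,x-u\}$, with $\Lambda=1/\gamma$.

\section{Conclusions}

For objectives convex in the data, the bias and error relations of Dentcheva and Lin all follow from inequality \eqref{sandwich}. Evaluated at a solution of the true problem, it gives the bias relation. Evaluated at a solution of the SAA problem, it gives the three error bounds with the optimal factor $1/2$. An assumption at the true solution alone is not sufficient for those three bounds.

\end{document}
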